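\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{Satisfiability Thresholds of Weak Constraints\\ over Arbitrary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a set $A\subset[q]^k$ of forbidden patterns, of density $p$. Impose $rn$
copies of it on $n$ variables with values in $[q]$, each on a random
$k$-tuple, with the values in every position relabelled by an independent
random permutation. The first moment shows that there is no solution, with
high probability, once $r$ exceeds $r_1=\ln q/(-\ln(1-p))$. We prove that if
$p<1/2$ and $A$ has uniform marginals, then there is a solution with high
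probability for $r<r_1-C$, where $C$ depends on neither the alphabet, nor the
arity, nor the constraint. The error tends to $0$ as $qp\to\infty$. Without
uniform marginals, $r_1$ is correct within an absolute constant factor,
provided that $p$ is below an absolute constant and no value in a single
position makes a violation more likely than $1/2$. The factor tends to $1$ as
the largest such probability tends to $0$. The proofs use the second moment
method with signed weights, and a new edge-isoperimetric inequality.
\end{abstract}

\section{Introduction}

Most of what is known about satisfiability thresholds has been established
one problem at a time. Yet the answers resemble each other: in the standard
examples with large thresholds, the simplest upper bound is nearly correct.
This paper shows that the resemblance is a general fact about weak
constraints, whatever their alphabet and arity.

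Let $q\ge2$, and let $A\subset[q]^k$ have density $p=|A|/q^k\in(0,1)$. A
\emph{random constraint} on $n$ variables consists of a uniformly random
tuple $(v_1,\dots,v_k)$ of distinct variables and independent uniformly random
permutations $\pi_1,\dots,\pi_k$ of $[q]$. An assignment $x\in[q]^n$ violates
it if its \emph{pattern} $z(x)=(\pi_1(x_{v_1}),\dots,\pi_k(x_{v_k}))$ lies in
$A$. For $q=2$ the permutations are the usual random negations. The formula
$F_A(n,m)$ is the conjunction of $m$ independent random constraints. We keep
$q$, $k$ and $A$ fixed as $n\to\infty$, and write w.h.p.\ for ``with
probability tending to $1$''. Put
\[
r_*(A)=\sup\{r\ge0: F_A(n,\lfloor rn\rfloor)\text{ is satisfiable w.h.p.}\},
\qquad r_1(A)=\frac{\ln q}{-\ln(1-p)} .
\]
The expected number of solutions is $q^n(1-p)^m$, so the formula is w.h.p.\
unsatisfiable for $r>r_1$. The whole transition therefore takes place in
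$[r_*,r_1]$, whether or not it has a limiting location.

Achlioptas and Moore~\cite{AM} introduced the second moment method to this
subject. For Not-All-Equal (NAE) $k$-SAT they proved $r_1-r_*\le1/2+o(1)$ as
$k\to\infty$, and they deduced the order of the $k$-SAT threshold. Their first
open question was why the method is so accurate. The symmetry of NAE $k$-SAT
makes the method applicable, but it does not account for an error of $O(1)$ in
a quantity of order $2^k$.

The individual problems are now well understood. Achlioptas and
Peres~\cite{AP} weighted the solutions to obtain $r_1-r_*=O(k)$ for $k$-SAT.
Coja-Oghlan and Panagiotou showed that the gap tends to $1/4$ for NAE
$k$-SAT~\cite{CP1} and to $1/2$ for $k$-SAT~\cite{CP2}. Ding, Sly and
Sun~\cite{DSS} found the exact $k$-SAT threshold for large $k$,
Carenini~\cite{Car} proved that it exists for all $k\ge3$, and Achlioptas and
Vorobyev~\cite{AV} determined it for all $k\ge3$. Over large alphabets the
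central example is graph colouring~\cite{AN,CV}. Its permuted version is the
case $A=\{z_1=z_2\}$ of our model, for which Dani, Moore and Olson~\cite{DMO}
placed the gap between $1/2-o(1)$ and $1+o(1)$ as $q\to\infty$.

Much less is known for a general $A$. Montanari, Restrepo and
Tetali~\cite{MRT} showed that the first moment is asymptotically correct for
a class of Boolean constraints that are invariant under complementation and
satisfy several conditions on their Fourier coefficients. Wei and
Ermon~\cite{WE} gave Fourier-analytic bounds for all Boolean constraints,
which are tight up to a constant factor in many examples. Xu and Li~\cite{XL}
treated constraints drawn at random over an alphabet that grows with $n$. We
know of no earlier result that locates the threshold uniformly over
constraints, arities and alphabets.

Let $p_{i,a}$ be the probability that a uniform pattern $z$ lies in $A$, given
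$z_i=a$. We call $A$ \emph{balanced} if $p_{i,a}=p$ for all $i$ and $a$, that
is, if $A$ has uniform marginals. Throughout, $C$ denotes an absolute
constant, which may change from line to line. Our main result is that an error
of $O(1)$ needs nothing beyond balance and $p<1/2$.

\begin{theorem}\label{thm:bal}
For all $q$ and $k$, and every balanced $A\subset[q]^k$ of density $p<1/2$,
\[
r_1(A)-\frac{C}{(1+qp)^{1/5}}\;\le\; r_*(A)\;\le\; r_1(A).
\]
\end{theorem}

For an arbitrary $A$ we measure the largest and the total departure from
balance by
\[
\alpha=\max_{i,a}p_{i,a},\qquad
\iota=\frac1{pq}\sum_{i=1}^k\sum_{a=1}^q(p_{i,a}-p)^2 .
\]
We will see that $\iota\le1$ always.

\begin{theorem}\label{thm:gen}
There is an absolute constant $p_0>0$ such that for all $q$ and $k$, and every
$A\subset[q]^k$ with $p\le p_0$ and $\alpha\le1/2$,
\[
\frac{r_1(A)}{1+C(\iota+p/\ln q)}\;\le\; r_*(A)\;\le\; r_1(A).
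\]
In particular, $r_*$ has order $(\ln q)/p$, and $r_1-r_*\le C(1+\iota\,r_1)$.
\end{theorem}

\begin{corollary}\label{cor}
For all $q$, $k$ and $A$, we have $r_*(A)\ge(1-C\alpha^{1/3})\,r_1(A)$.
\end{corollary}

Table~\ref{tab} lists some cases. The first two rows recover the results
of~\cite{AM} and~\cite{AP}, and the third with $k=2$ recovers the lower bound
of~\cite{DMO}, in each case up to the value of the constant. We do not improve
on the sharper results known for these particular problems. What is new is
that one estimate covers all the constraints above at once.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
forbidden patterns ($k\ge2$) & $p$ & $\iota$ & $r_1-r_*$\\ \hline
NAE $k$-SAT & $2^{1-k}$ & $0$ & $O(1)$\\
$k$-SAT & $2^{-k}$ & $k2^{-k}$ & $O(k)$\\
$z_1=\dots=z_k$ & $q^{1-k}$ & $0$ & $O(1)$\\
$z_1+\dots+z_k\in S\subset\mathbb Z_q$, \ $|S|<q/2$ & $|S|/q$ & $0$ & $O(|S|^{-1/5})$\\
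$z=(1,\dots,1)$ & $q^{-k}$ & $k(q-1)q^{-k}$ & $O(kq\ln q)$
\end{tabular}
\caption{Examples. All implied constants are absolute.}\label{tab}
\end{table}

Some hypotheses are necessary. If $A$ contains every pattern with $z_1=1$,
then at any positive density some variable w.h.p.\ has all its values
forbidden, as in~\cite{flaw}. So $r_*=0$, although $p$ can be as small as
$1/q$. Next let $q$ be even and $k=2$, and forbid $z_1,z_2$ to lie in
different halves of $[q]$. This constraint is balanced with $p=1/2$. Two
contradictory copies land on the same pair with probability bounded away from
$0$, so $r_*=0$ while $r_1=\log_2q$. Finally, the upper bounds
of~\cite{CP1,DMO} show that the error in Theorem~\ref{thm:bal} need not tend
to $0$ when $qp$ stays bounded.

The source of the accuracy is isoperimetric. For $z\in[q]^k$, let $z^i$ be
obtained by changing $z_i$ to a uniformly random different value. With $Z$
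uniform in $A$, define the edge expansion
\[
\partial(A)=\sum_{i=1}^k\Pr[Z^i\notin A].
\]
The classical inequality of Harper~\cite{Har} and Lindsey~\cite{Lin} gives
$\partial(A)\ge\log_q(1/p)$, with equality for subcubes. Used in the second
moment calculation, it leads only to an error of order $q$. We prove that
balanced sets expand by a full additional unit.

\begin{theorem}\label{thm:iso}
For all $q$ and $k$, and every nonempty $A\subset[q]^k$,
\[
\partial(A)\;\ge\;1-p+\log_q\frac1{p+\iota}-\frac{30}{\ln q}.
\]
\end{theorem}

The set $\{z_1=\dots=z_k\}$ is balanced and has $\partial=k=1+\log_q(1/p)$, so
the additional unit is the most that can be gained. The inequality is of
interest for large $q$, where the last term is small. It is related to the
stability theorems for the Boolean cube~\cite{KL,KLi}, which describe the sets
whose expansion is close to the minimum.

We use several ideas from earlier work. Weighting solutions so as to cancel a
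first-order term is due to Achlioptas and Peres~\cite{AP}. We allow the
weights to be negative, which reduces their construction to a linear equation.
To pass from positive to high probability we use a form of the small subgraph
conditioning of Robinson and Wormald~\cite{RW} and Janson~\cite{Jan}. To pass
from edge expansion to noise sensitivity we adapt a device of
Peres~\cite{Per}. Lemma~\ref{lem:low} is a variant of the global
hypercontractivity of Keevash, Lifshitz, Long and Minzer~\cite{KLLM}; see
also~\cite{KLM}. We prove the versions that we need.

Section~\ref{sec:smm} sets up the second moment method, and
Section~\ref{sec:int} explains informally why it succeeds.
Section~\ref{sec:ground} constructs the weights and reduces
Theorems~\ref{thm:bal} and~\ref{thm:gen} to an inequality in one variable.
Section~\ref{sec:iso} proves Theorem~\ref{thm:iso}, and Section~\ref{sec:main}
uses it to prove that inequality. Open questions follow in
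Section~\ref{sec:conc}.

\section{The second moment method}\label{sec:smm}

\subsection{Pairs of assignments}

Norms and inner products on $[q]^k$ refer to the uniform measure. Every real
function has an orthogonal decomposition $g=\sum_{S\subset[k]}g_S$, in which
$g_S$ depends only on the coordinates in $S$ and has mean zero in each of
them~\cite[Ch.~8]{OD}. Put $W_d(g)=\sum_{|S|=d}\|g_S\|^2$ and
$W_{\le d}=\sum_{j\le d}W_j$. For $f=\one_A$ we have $W_0(f)=p^2$ and
$W_1(f)=p\iota$. We write
\[
\eps=p+\iota=W_{\le1}(f)/p\le1 .
\]

In calculations we let the variables $v_1,\dots,v_k$ of a constraint be
independent, so that they may repeat. We return to distinct variables in
Appendix~\ref{app:cycles}. If $x$ and $y$ differ on a fraction $\delta$ of the
variables, their \emph{overlap} is
\[
t=1-\frac{q}{q-1}\,\delta\;\in\;\Bigl[-\frac1{q-1},\,1\Bigr].
\]
The symbols $t$ and $\delta$ are always related in this way. The pattern
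$z(x)$ is uniform, and $z(y)$ is obtained from it by changing each coordinate
independently, with probability $\delta$, to a uniform different value. This
operation multiplies $g_S$ by $t^{|S|}$, so
\begin{equation}\label{eq:pair}
\ex\bigl[g(z(x))\,g(z(y))\bigr]=\sum_{d\ge0}W_d(g)\,t^d .
\end{equation}

Let $H$ be the binary entropy function in nats, and put
$I(t)=\ln q-H(\delta)-\delta\ln(q-1)$. The Chernoff bound says that the
overlap $T$ of two independent uniform assignments satisfies
\begin{equation}\label{eq:chernoff}
\Pr[\,nI(T)\ge s\,]\le2\e^{-s}\qquad(s>0).
\end{equation}
We have $I(0)=I'(0)=0$ and
\begin{equation}\label{eq:Ipp}
I''(t)=\frac{q-1}{(1+(q-1)t)(1-t)} .
\end{equation}
Hence $I(-t)\ge I(t)$ for $0\le t\le1/(q-1)$. For $t\in[0,1]$ we also have
\begin{equation}\label{eq:I}
I(t)\ge t^2/2,\qquad I(t)\ge t\ln q-H(t),\qquad
I(t)\ge\ln q-\delta\ln(\e q/\delta).
\end{equation}
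The first holds because $I''\ge1$. For the second, note that $\ln q-I(t)$ is
the entropy of a mixture of a point mass and the uniform distribution on
$[q]$, with weights $t$ and $1-t$. The third follows from
$H(\delta)\le\delta\ln(\e/\delta)$.

\subsection{Signed weights}

Let $w:[q]^k\to\mathbb R$ vanish on $A$, and let $z^c(x)$ be the pattern of
$x$ in the constraint $c$. Consider
\begin{equation}\label{eq:X}
X=q^{-n}\sum_{x\in[q]^n}\ \prod_{c=1}^m w(z^c(x)).
\end{equation}
If $X\ne0$ then the formula has a solution. This does not require $w$ to be
nonnegative, and neither does the following criterion, proved in
Appendix~\ref{app:cycles}.

\begin{lemma}\label{lem:crit}
Suppose that $w$ vanishes on $A$, that $\ex w=1$ and $W_1(w)=0$, and that its
variance $V$ is less than $1$. Let $K(t)=\sum_{d\ge2}W_d(w)t^d$. If $r_0>0$
and
\[
r_0\ln(1+K(t))\le I(t)\qquad\text{for all }t\in[0,1],
\]
then $r_*(A)\ge r_0$.
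\end{lemma}

\section{Intuition}\label{sec:int}

This section is heuristic and is not used in the proofs.

\subsection{Removing the bias}

Near $t=0$ the entropy cost $I(t)$ is quadratic. If $W_1(w)>0$, the
correlation~\eqref{eq:pair} grows linearly, and the second moment is too large
at every density. For a balanced constraint we can simply count solutions.
Otherwise we perturb the indicator of the allowed patterns by a function of
degree one. This is possible when no such function is concentrated on $A$,
which is what the hypothesis on $\alpha$ ensures. The perturbation increases
the variance by a factor $1+O(\iota)$. This is the origin of the term $\iota$
in Theorem~\ref{thm:gen}.

\subsection{Geometry and isoperimetry}

Near $t=1$ the second moment measures the number of solutions close to a given
one. Fix a solution, a variable, and another value for that variable. The
number of constraints that forbid the change is roughly Poisson with mean
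$rp\,\partial(A)$, and $rp\approx\ln q$ near $r_1$. So about $q^{1-\partial}n$
single changes are available, and the solution has about
$\exp(q^{1-\partial}n)$ close neighbours. Lowering the density by one
multiplies the expected number of solutions by about $\e^{pn}$. The second
moment method should therefore stop at a distance of about
\[
q^{1-\partial(A)}/p
\]
from $r_1$. The Harper--Lindsey inequality bounds this by $q$. For balanced
constraints with small $p$, Theorem~\ref{thm:iso} bounds it by a constant.

The arity, however, may be enormous compared with $1/p$, and then single
changes say little about changing a fraction $\delta$ of the variables. We
handle this by applying Theorem~\ref{thm:iso} to one random constraint placed
on only $1/\delta$ variables.

\section{Groundwork}\label{sec:ground}

From now on, $A$ satisfies the hypotheses of Theorem~\ref{thm:bal} or of
Theorem~\ref{thm:gen}, except in the proof of Theorem~\ref{thm:iso}. Let
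$\lambda\le1$ be the maximum of $\|hf\|^2$ over functions $h$ of degree at
most one with $\|h\|=1$.

\begin{lemma}\label{lem:w}
We have $\iota\le\lambda\le2\alpha+Cp^{1/3}$. If $p_0$ is small enough, there
is a function $v$ of degree at most one such that
\[
w=\frac{(1+v)(1-f)}{1-p}
\]
has $\ex w=1$ and $W_1(w)=0$, and has variance $V<1$. Moreover,
\begin{equation}\label{eq:w}
1+V=\frac{1+\ex v}{1-p},\qquad 0\le\ex v\le8p\iota,\qquad
\|vf\|^2\le16\lambda p\iota .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=h_0+\sum_ih_i(z_i)$, where $h_0$ is constant, $\ex h_i=0$ for $i\ge1$,
and $\|h\|=1$. Put $\tau=p^{-1/6}$ and $b_i=h_i\one[|h_i|>\tau]$. Then
$\sum_i\ex|b_i|\le1/\tau$, so
\[
\ex\Bigl[f\Bigl(\sum_ib_i\Bigr)^2\Bigr]
\le\sum_i\ex[fb_i^2]+\Bigl(\sum_i\ex|b_i|\Bigr)^2\le\alpha+p^{1/3}.
\]
The remainder $s=h-\sum_ib_i$ has mean at most $2$ in absolute value. Its
centred summands are independent, are bounded by $2\tau$, and have total
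variance at most $1$. Hence $\ex s^4\le C\tau^2$, and
$\ex[fs^2]\le\sqrt{p\,\ex s^4}\le Cp^{1/3}$. Thus
$\sqrt\lambda\le\sqrt\alpha+Cp^{1/6}$, which gives the upper bound on
$\lambda$. Let $g=\sum_if_{\{i\}}$, so that $\|g\|^2=p\iota$. From
$p\iota=\langle gf,f\rangle\le\sqrt{\lambda p\iota}\sqrt p$ we get
$\iota\le\lambda$.

If $A$ is balanced and $p<1/2$, take $v=0$. Then $V=p/(1-p)<1$.

Otherwise $\alpha\le1/2$ and $p\le p_0$, so $\lambda\le3/4$. Let $\Pi$ be the
orthogonal projection onto the functions of degree at most one. On that space
$Mh=\Pi(fh)$ is a positive semidefinite operator of norm $\lambda$, and
$M1=p+g$. Put $v=(\mathrm{Id}-M)^{-1}g$. Then $\|v\|\le4\|g\|$, which gives
the bound on $\|vf\|^2$, and
\[
(1-p)\,\Pi w=(\mathrm{Id}-M)(1+v)=1-p .
\]
So $\ex w=1$ and $W_1(w)=0$. Since $(1-f)^2=1-f$,
\[
(1-p)\,\ex w^2=\langle1+v,w\rangle=\langle1+v,\Pi w\rangle=1+\ex v .
\]
Finally, $0=\langle g,1\rangle=\langle v,(\mathrm{Id}-M)1\rangle$, so
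$(1-p)\,\ex v=\langle v,g\rangle\in[0,4p\iota]$. This proves~\eqref{eq:w}. It
follows that $V\le18p<1$.
\end{proof}

We fix this $w$ and put $u=f+vf$. In degrees two and higher, $w$ coincides
with $-u/(1-p)$. By~\eqref{eq:w},
\begin{equation}\label{eq:V}
p/2\le(1-p)^2V\le p(1+8\iota),\qquad V\le18p .
\end{equation}
Let $D\ge2$ be a random integer with $\Pr[D=d]=W_d(w)/V$, and define
\[
\varphi(t)=\ex\,t^D,\qquad
\Phi(t)=\frac{\ln(1+V\varphi(t))}{\ln(1+V)}\qquad(0\le t\le1).
\]
Thus $K=V\varphi$ and $\varphi(t)\le t^2$. The next lemma, proved in
Appendix~\ref{app:low}, says that $D$ is large when $\eps$ is small.

\begin{lemma}\label{lem:low}
For every $d\ge1$, both $W_{\le d}(f)/p$ and $\Pr[D\le d]$ are at most
$C^d(q^{d-1}\eps)^{1/4}$.
\end{lemma}

Put $\eps_*=\eps(1+q\eps)^{-1/5}$. The inequality that we need is the
following.

\begin{lemma}\label{lem:main}
For all $t\in[0,1]$,
\[
\Phi(t)\ln q\le\Bigl(1+\frac{C\eps_*}{\ln q}\Bigr)I(t).
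\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:bal} and~\ref{thm:gen} and of
Corollary~\ref{cor}]
By~\eqref{eq:w}, $\ln(1+V)\le-(1+8\iota)\ln(1-p)$. Lemmata~\ref{lem:crit}
and~\ref{lem:main} therefore give
\[
r_*\ge\frac{\ln q}{(1+C\eps_*/\ln q)\ln(1+V)}
\ge\frac{r_1}{(1+8\iota)(1+C\eps_*/\ln q)} .
\]
Note that $r_1p\le\ln q$. Theorem~\ref{thm:bal} is the case $\iota=0$,
$\eps=p$. Theorem~\ref{thm:gen} follows from $\eps_*\le p+\iota\le1$. If
$\alpha\le p_0$, then $p\le\alpha$ and $\iota\le C\alpha^{1/3}$, so
Theorem~\ref{thm:gen} gives the corollary. If $\alpha>p_0$, the corollary is
trivial for large $C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iso}}\label{sec:iso}

We first record that few points of $A$ have a popular coordinate. Let $Z$ be
uniform in $A$, and let $y\ge2$. If $p_{i,a}>y\eps\ge2p$, then
$p_{i,a}\le4(p_{i,a}-p)^2/(y\eps)$. Since $\Pr[Z_i=a]=p_{i,a}/(pq)$, summing
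over $i$ and $a$ gives
\begin{equation}\label{eq:trim}
\Pr[\,p_{i,Z_i}>y\eps\text{ for some }i\,]\le\frac{4\iota}{y\eps}\le\frac4y .
\end{equation}

The entropy proof of the Harper--Lindsey inequality lets each unit of
expansion account for at most $\ln q$ of the entropy deficit $\ln(1/p)$. We
will exhibit a unit of expansion that accounts for only $\ln(\eps/p)+O(1)$.

\paragraph{The chain rule.}
For $z\in A$, let $\eta_j(z)$ be the fraction of the line through $z$ in
direction $j$ that lies outside $A$. Put $\Lambda=\frac q{q-1}\ln q$. Then
\[
\partial(A)\ln q=\Lambda\sum_j\ex\,\eta_j(Z).
\]
Let $M_j(z)=\ex[f\mid z_1,\dots,z_j]/p$. Under the uniform measure this is a
nonnegative martingale with $M_0=1$. Where $M_{j-1}>0$, put $g_j=M_j/M_{j-1}$.
This ratio has mean $1$ on every line in direction $j$ that meets $A$, and
\[
\ln(1/p)=\sum_j\ex\ln g_j(Z).
\]

\paragraph{A walk out of $A$.}
Let $U$ be uniform in $[q]^k$ and independent of $Z$. Replace the coordinates
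of $Z$ by those of $U$, one at a time:
\[
Y^j=(U_1,\dots,U_{j-1},Z_j,\dots,Z_k),\qquad 1\le j\le k+1 .
\]
Let $J$ be the first $j$ with $Y^{j+1}\notin A$, and put $J=\infty$ if there
is none. Since $Y^{k+1}=U$, we have $\Pr[J<\infty]\ge1-p$. For every point
$z$,
\begin{equation}\label{eq:dom}
\Pr[Z_j=z_j,\dots,Z_k=z_k]\le q^{j-1}/|A|,
\end{equation}
and so $\Pr[Y^j=z]\le1/|A|$. For $z\in A$ we may therefore write
$\Pr[J\ge j,\,Y^j=z]=R_j(z)/|A|$, with $0\le R_j\le1$. Given this event, $J=j$
with probability $\eta_j(z)$. Hence, for any function $G$,
\begin{equation}\label{eq:exit}
\ex\bigl[G(Y^j)\,\one[J=j]\bigr]=\ex\bigl[(R_j\eta_jG)(Z)\bigr].
\end{equation}

\paragraph{One line.}
Put $\kappa=\eps/p\ge1$ and $\ln_+=\max(\ln,0)$. Let $B$ be the intersection
of $A$ with a line in direction $j$, and suppose that $B$ is nonempty. Drop
the index $j$, and write $\xi=|B|/q$, so that $\eta=1-\xi$ on $B$. We claim
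that for every $R:B\to[0,1]$,
\begin{equation}\label{eq:line}
\sum_B\ln g\;\le\;\sum_B(1-R)\,\eta\Lambda
+\sum_BR\,\eta\bigl(\ln\kappa+4+2\ln_+(g/\kappa)\bigr).
\end{equation}
The right side is affine in $R$. So we may assume that $R=1$ on a subset $B_1$
and $R=0$ on $B_0=B\setminus B_1$. We use three facts:
\[
\sum_{B'}\ln g\le|B'|\ln\frac q{|B'|}\quad(B'\subset B),\qquad
\ln\frac1\xi\le\eta\Lambda,\qquad
\ln\frac1\xi\le\eta\Bigl(1+\ln\frac1\xi\Bigr).
\]
The first is Jensen's inequality. The second is the convexity of $\ln(1/\xi)$
on $[1/q,1]$. The third restates $\xi\ln(1/\xi)\le1-\xi$.

If $\xi\ge1/(2\kappa)$, then
\[
\sum_B\ln g\le|B|\ln(1/\xi)\le|B_0|\,\eta\Lambda+|B_1|\,\eta(1+\ln2\kappa),
\]
which implies~\eqref{eq:line}. If $\xi<1/(2\kappa)$, then $\eta>1/2$ and
$\ln\kappa\le\eta\ln\kappa+1/2$. In this case
\begin{align*}
\sum_{B_0}\ln g&\le|B_0|\ln\frac1\xi+|B_0|\ln\frac{|B|}{|B_0|}
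\le|B_0|\,\eta\Lambda+|B_1|,\\
\sum_{B_1}\ln g&\le\sum_{B_1}\bigl(\eta\ln\kappa+\tfrac12+\ln_+(g/\kappa)\bigr).
\end{align*}
Adding these and using $2\eta>1$ gives~\eqref{eq:line} again.

Now sum~\eqref{eq:line}, with $R=R_j$, over all lines and directions. Divide
by $|A|$ and apply~\eqref{eq:exit}. Put $\Gamma=g_J(Y^J)$ if $J<\infty$, and
$\Gamma=1$ otherwise. We obtain
\begin{equation}\label{eq:sum}
\ln(1/p)\le\partial(A)\ln q-(1-p)\Lambda+\ln\kappa+4+2\,\ex\ln_+(\Gamma/\kappa).
\end{equation}

\paragraph{The exit step.}
It remains to show that $\Gamma$ is rarely much larger than $\kappa$. Fix
$y\ge2$, and let $\sigma$ be the first $j$ with $M_j(U)\notin(1/y,y)$, or
$\infty$ if there is none. If $\Gamma\ge\kappa y^3$, then $J<\infty$ and one
of the following four events occurs.

\begin{enumerate}
\item $p_{i,Z_i}>y\eps$ for some $i$. By~\eqref{eq:trim}, this has probability
at most $4/y$.

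\item $\sigma<J$ and $M_\sigma(U)\ge y$. By the maximal inequality, this has
probability at most $1/y$.

\item $\sigma<J$ and $M_\sigma(U)\le1/y$. Then $Y^{\sigma+1}\in A$.
By~\eqref{eq:dom}, $\Pr[Y^{j+1}\in A\mid U_1,\dots,U_j]\le M_j(U)$. So this
has probability at most $1/y$.

\item For some $j\le\sigma$, namely $j=J$, we have $p_{j,Z_j}\le y\eps$ and
$M_j(U_1,\dots,U_{j-1},Z_j)\ge\kappa y^2$. Here we used $M_{j-1}(U)>1/y$. The
variable $Z_j$ is independent of $U$, and it takes each value $a$ with
$p_{j,a}\le y\eps$ with probability at most $\kappa y/q$. So this has
probability at most
\[
\kappa y\sum_j\Pr[\,\sigma\ge j,\ M_j(U)\ge\kappa y^2\,].
\]
The $j$th event in the sum forces $\sigma=j$, so these events are disjoint. By
the maximal inequality their total probability is at most $1/(\kappa y^2)$,
and the bound is $1/y$.
\end{enumerate}

Thus $\Pr[\Gamma\ge\kappa y^3]\le7/y$ for $y\ge2$, and
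$\ex\ln_+(\Gamma/\kappa)\le3\ln2+\int_2^\infty21y^{-2}\,dy<13$. Substituting
in~\eqref{eq:sum}, with $p\kappa=\eps$ and $\Lambda\ge\ln q$, proves
Theorem~\ref{thm:iso}. \qed

\medskip

We will use the theorem through a consequence for noise sensitivity.
By~\eqref{eq:pair}, if $x$ and $y$ differ on a fraction $\delta$ of the
variables, the probability that a random constraint is violated by $x$ and
satisfied by $y$ is
\[
N(\delta)=\sum_dW_d(f)(1-t^d).
\]

\begin{lemma}\label{lem:noise}
Suppose that $\eps\le q^{-4}$ and $0<\delta\le1/(50\ln q)$. Put
$\eps_\delta=\eps+\delta\eps^{1/8}+\delta^2$. Then
\[
N(\delta)\ln q\ge p\,\delta\bigl(\ln(q/\eps_\delta)-C\bigr).
\]
\end{lemma}

\begin{proof}
Let $L=\lfloor1/\delta\rfloor$, so that $\delta\le1/L\le2\delta$. The function
$N$ is concave on $[0,1-1/q]$ and $N(0)=0$. Hence
$N(\delta)/\delta\ge LN(1/L)$.

Place one random constraint on $L$ variables, with repetitions allowed. Let
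$A'\subset[q]^L$ be the set of assignments that violate it. Let $p'$ be the
density of $A'$ and put $W'=W_{\le1}(\one_{A'})$. Then $\ex p'=p$ and
$\ex[p'\partial(A')]=LN(1/L)$. Theorem~\ref{thm:iso} gives
\[
p'\partial(A')\ln q\ge(p'-p'^2)\ln q+p'\ln(p'/W')-30p',
\]
where all terms are $0$ if $A'$ is empty. Take expectations, using
$p'^2\le W'$ and the log-sum inequality:
\begin{equation}\label{eq:block}
LN(1/L)\ln q\ge(p-\ex W')\ln q+p\ln(p/\ex W')-30p .
\end{equation}

To bound $\ex W'$, let $T$ be the overlap of two independent uniform points of
$[q]^L$. The projection onto degree at most one has kernel $1+(q-1)LT$. So,
by~\eqref{eq:pair},
\[
\ex W'=\sum_dc_dW_d(f),\qquad c_d=\ex T^d+(q-1)L\,\ex T^{d+1}.
\]
Here $T$ is the average of $L$ independent variables, each with mean $0$,
variance $1/(q-1)$ and absolute value at most $1$. Thus $c_0=c_1=1$. In the
expansion of $\ex T^s$, only the terms in which no index appears exactly once
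survive. This gives $|\ex T^s|\le CL^{-\lceil s/2\rceil}/(q-1)$ for
$2\le s\le6$. For $s>6$ we have $|\ex T^s|\le\ex T^6$. Therefore
$c_2,c_3\le C/L$, and $c_d\le C/L^2$ for all $d\ge4$.

By Lemma~\ref{lem:low}, $W_{\le3}(f)\le Cp(q^2\eps)^{1/4}\le Cp\,\eps^{1/8}$.
Hence $\ex W'\le Cp\,\eps_\delta$. Since $\eps_\delta\ln q\le C$, the lemma
follows from~\eqref{eq:block}.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{sec:main}

We begin with two bounds on $\Phi$. The function
$y\mapsto\ln(1-\varphi+\varphi\e^y)$ is convex and vanishes at $0$, and
$\ln(1+V)\le\ln2$. Hence
\begin{equation}\label{eq:F1}
\Phi\le\log_2(1+\varphi)\le1.45\,\varphi\le1.45\,t^2 .
\end{equation}
As a function of $\varphi$, $\Phi$ is concave. Its tangent at $\varphi=1$
gives
\begin{equation}\label{eq:F2}
\Phi\le1-b(1-\varphi),\qquad
b=\frac V{(1+V)\ln(1+V)}\ge\max(0.72,\ 1-18p).
\end{equation}

We will fix a small absolute constant $\delta_0\le1/50$, and then a large
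absolute constant $Q$. If $q/\eps\le Q$, then $q$ is bounded and $\eps_*$ is
bounded below. In that case Lemma~\ref{lem:main} follows from
$\Phi\le1.45t^2\le2.9I(t)$. So assume that $q/\eps>Q$. Put
$\delta_*=\delta_0/\ln q$. We treat $\delta\ge\delta_*$ and
$\delta\le\delta_*$ separately.

\begin{lemma}\label{lem:far}
For every $\delta_0\le1/50$ and all sufficiently large $Q$, we have
$\Phi(t)\ln q\le I(t)$ whenever $t\ge0$ and $\delta\ge\delta_*$.
\end{lemma}

\begin{lemma}\label{lem:near}
If $\delta_0$ is small enough and $Q$ is large enough, then
$\Phi(t)\ln q\le I(t)+C\eps_*$ whenever $\delta\le\delta_*$.
\end{lemma}

For $\delta\le\delta_*$, the last bound in~\eqref{eq:I} gives
$I(t)\ge\frac12\ln q$. So these two lemmata imply Lemma~\ref{lem:main}.

\begin{proof}[Proof of Lemma~\ref{lem:far}]
We have $t\le1-\delta_*$. Suppose first that $q\ge q_0$, where $q_0$ is large
in terms of $\delta_0$. On $[0,\delta_*]$, formula~\eqref{eq:Ipp} gives
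\[
I''\ge\tfrac12\min(q-1,\,1/\delta_*)\ge3\ln q .
\]
So $I(t)\ge1.5\,t^2\ln q$ there, and~\eqref{eq:F1} applies. Now let
$t\in[\delta_*,1-\delta_*]$ and $s=\min(t,1-t)$. The function
$t-\log_2(1+t^2)$ is concave on $[0,1]$, vanishes at both ends, and exceeds
$1/6$ at $t=1/2$. It is therefore at least $s/3$. Also
$H(t)\le s\ln(\e/\delta_*)$. By~\eqref{eq:I} and~\eqref{eq:F1},
\[
I(t)-\Phi(t)\ln q\ge s\Bigl(\frac{\ln q}3-\ln\frac{\e\ln q}{\delta_0}\Bigr)\ge0 .
\]

Suppose next that $q<q_0$. Then $t\le1-\delta_0/\ln q_0$, so there is a
constant $d$ with $t^{d-1}\le1/(6\ln q_0)$. Since $\eps<q_0/Q$,
Lemma~\ref{lem:low} gives $\Pr[D\le d]\le1/(6\ln q_0)$ once $Q$ is large.
Hence $\varphi(t)\le t^2(\Pr[D\le d]+t^{d-1})\le t^2/(3\ln q_0)$, and
$\Phi(t)\ln q\le t^2/2\le I(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
We may assume $\delta>0$. The constants in this proof do not depend on
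$\delta_0$ or $Q$. By~\eqref{eq:I} and~\eqref{eq:F2}, it suffices to show that
\[
\Delta:=\delta\ln(\e q/\delta)-b(1-\varphi)\ln q\le C\eps_* .
\]
We will use $t\le1-\delta$, the bound $\delta\ln q\le1/50$, and the inequality
$\delta\ln(\e y/\delta)\le y$, which holds for all $y>0$.

\medskip\noindent\emph{Case 1: $\eps\ge1/q$.}
Since $D\ge2$, we have $1-\varphi\ge2\delta-\delta^2$. Therefore
\[
\Delta\le\delta\ln(2\e q^{1-2b}/\delta)\le2q^{1-2b}.
\]
If $\eps\ge q^{-1/5}$, then $q^{1-2b}\le q^{-2/5}\le\eps q^{-1/5}\le2\eps_*$.
Otherwise $(1-b)\ln q\le18q^{-1/5}\ln q\le C$, and so
$q^{1-2b}\le C/q\le C\eps_*$.

\medskip
In the two remaining cases $q\eps<1$, so it is enough to prove
$\Delta\le C\eps$.

\medskip\noindent\emph{Case 2: $q^{-4}\le\eps<1/q$.}
Put $j=\log_q(q/\eps)\le5$. By Lemma~\ref{lem:low},
$\Pr[D\le y]\le Cq^{(y-j)/4}$ for all real $y\in[0,j]$. Hence
\[
\ex\min(D,j)=j-\int_0^j\Pr[D\le y]\,dy\ge j-\frac C{\ln q}.
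\]
Also $1-(1-\delta)^D\ge\delta(1-2\delta)\min(D,5)$. Both $\delta\ln q$ and
$(1-b)\ln q$ are bounded, so
\[
b(1-\varphi)\ln q\ge\delta\bigl(\ln(q/\eps)-C\bigr).
\]
This gives $\Delta\le\delta\ln(\e^{C+1}\eps/\delta)\le\e^C\eps$.

\medskip\noindent\emph{Case 3: $\eps<q^{-4}$.}
Here $\eps^{5/4}<\eps/q<1/Q$, so $\eps$ is as small as we wish. For a function
$g$, put
\[
\mathcal N(g)=\sum_{d\ge2}W_d(g)(1-t^d).
\]
Its square root is a seminorm, bounded by $\|g\|$. By~\eqref{eq:V},
\begin{equation}\label{eq:phi}
1-\varphi=\frac{\mathcal N(u)}{(1-p)^2V}\ge\frac{\mathcal N(u)}{p(1+8\eps)} .
\end{equation}
We have $\mathcal N(f)\ge N(\delta)-2\delta p\iota$ and $\iota\ln q\le1$. So
Lemma~\ref{lem:noise} gives $\mathcal N(f)\ln q\ge p\psi$, where
\[
\psi=\delta\max\bigl(0,\ \ln(q/\eps_\delta)-C\bigr)\le2\delta\ln(1/\eps).
\]

Next we pass from $f$ to $u=f+vf$. The definition of $\iota$ gives
$\alpha\le p+\sqrt{qp\iota}\le2\eps^{7/8}$. Lemma~\ref{lem:w} then gives
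$\lambda\le C\eps^{1/3}$ and $\|vf\|^2\le Cp\,\eps^{4/3}$. By the triangle
inequality for $\sqrt{\mathcal N}$,
\[
\frac{\mathcal N(u)\ln q}p\ge\psi-C\eps^{2/3}\sqrt{\psi\ln q}
\ge\psi-C\sqrt\delta\,\eps^{2/3}\ln(1/\eps)\ge\psi-C(\delta+\eps).
\]
Now $b/(1+8\eps)\ge1-26\eps$, and $\eps\psi\le C\delta$. So~\eqref{eq:phi}
yields $b(1-\varphi)\ln q\ge\psi-C(\delta+\eps)$. It follows that, for an
absolute constant $C_1$,
\[
\Delta\le\delta\ln\Bigl(\frac{C_1\eps}\delta+C_1\eps^{1/8}+C_1\delta\Bigr)+C\eps .
\]
Choose $\delta_0$ and $Q$ so that $C_1(\eps^{1/8}+\delta)\le1$. The first term
is then at most $\delta\ln(1+C_1\eps/\delta)\le C_1\eps$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For every balanced constraint that forbids fewer than half of the patterns,
over any alphabet, the first moment gives the threshold up to an absolute
additive constant. Balance controls the second moment at both ends. It removes
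the linear term at overlap $0$, and it forces the additional expansion that
limits the number of solutions at overlap near $1$. Several questions are
left open.

\begin{enumerate}
\item What is the best constant in Theorem~\ref{thm:bal}? We have not tried to
optimize it. Is it $1/2+o(1)$ as $p\to0$, with permuted colouring as an
extremal case?
\item What is the true effect of imbalance? The term $\iota\,r_1$ in
Theorem~\ref{thm:gen} is not sharp for $k$-SAT~\cite{CP2}.
\item What determines the order of the threshold when $p$ or $\alpha$ is close
to $1$? The examples in the introduction show that local obstructions must
then be taken into account.
\item Is there an analogue without the random permutations? Our proofs use
them to describe a pair of assignments by one number, so they do not cover
ordinary graph colouring.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{flaw} D. Achlioptas, L. Kirousis, E. Kranakis, D. Krizanc, M. Molloy
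and Y. Stamatiou. Random constraint satisfaction: a more accurate picture.
\emph{Constraints} 6, 2001.

\bibitem{AM} D. Achlioptas and C. Moore. The asymptotic order of the random
$k$-SAT threshold. \emph{Proc. 43rd FOCS}, 2002. arXiv:cond-mat/0209622.

\bibitem{AN} D. Achlioptas and A. Naor. The two possible values of the
chromatic number of a random graph. \emph{Ann. of Math.} 162, 2005.

\bibitem{AP} D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is
$2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17, 2004.

\bibitem{AV} D. Achlioptas and F. Vorobyev. The random $k$-SAT threshold.
arXiv:2612.21251, 2026.

\bibitem{Car} G. Carenini. A polynomial scaling window for random $k$-SAT and
a proof of the satisfiability conjecture. ECCC TR26-229, 2026.

\bibitem{CP1} A. Coja-Oghlan and K. Panagiotou. Catching the $k$-NAESAT
threshold. \emph{Proc. 44th STOC}, 2012.

\bibitem{CP2} A. Coja-Oghlan and K. Panagiotou. The asymptotic $k$-SAT
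threshold. \emph{Adv. Math.} 288, 2016.

\bibitem{CV} A. Coja-Oghlan and D. Vilenchik. Chasing the $k$-colorability
threshold. \emph{Proc. 54th FOCS}, 2013.

\bibitem{DMO} V. Dani, C. Moore and A. Olson. Tight bounds on the threshold
for permuted $k$-colorability. \emph{Proc. RANDOM}, 2012.

\bibitem{DSS} J. Ding, A. Sly and N. Sun. Proof of the satisfiability
conjecture for large $k$. \emph{Ann. of Math.} 196, 2022.

\bibitem{Har} L. H. Harper. Optimal assignments of numbers to vertices.
\emph{J. SIAM} 12, 1964.

\bibitem{Jan} S. Janson. Random regular graphs: asymptotic distributions and
contiguity. \emph{Combin. Probab. Comput.} 4, 1995.

\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long and D. Minzer.
Hypercontractivity for global functions and sharp thresholds.
\emph{J. Amer. Math. Soc.} 37, 2024.

\bibitem{KL} P. Keevash and E. Long. A stability result for the cube edge
isoperimetric inequality. \emph{J. Combin. Theory Ser. A} 155, 2018.

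\bibitem{KLi} N. Keller and N. Lifshitz. Approximation of biased Boolean
functions of small total influence by DNFs. \emph{Bull. London Math. Soc.} 50,
2018.

\bibitem{KLM} N. Keller, N. Lifshitz and O. Marcus. Sharp hypercontractivity
for global functions. arXiv:2307.01356, 2023.

\bibitem{Lin} J. H. Lindsey. Assignment of numbers to vertices.
\emph{Amer. Math. Monthly} 71, 1964.

\bibitem{MRT} A. Montanari, R. Restrepo and P. Tetali. Reconstruction and
clustering in random constraint satisfaction problems.
\emph{SIAM J. Discrete Math.} 25, 2011.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

\bibitem{Per} Y. Peres. Noise stability of weighted majority.
arXiv:math/0412377, 2004.

\bibitem{RW} R. W. Robinson and N. C. Wormald. Almost all cubic graphs are
Hamiltonian. \emph{Random Structures Algorithms} 3, 1992.

\bibitem{WE} C. Wei and S. Ermon. General bounds on satisfiability thresholds
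for random CSPs via Fourier analysis. arXiv:1701.06258, 2017.

\bibitem{XL} K. Xu and W. Li. Exact phase transitions in random constraint
satisfaction problems. \emph{J. Artificial Intelligence Res.} 12, 2000.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:crit}}\label{app:cycles}

We approximate the variable $X$ of~\eqref{eq:X} by a product over the short
cycles of the formula, and show that this product is not close to $0$.

Fix $r<r_0$ and $m=\lfloor rn\rfloor$. Allow repeated variables within a
constraint, and let $\mathcal S$ be the event that there are none. The
probability of $\mathcal S$ is bounded away from $0$ as $n\to\infty$, and
conditioning on $\mathcal S$ gives $F_A(n,m)$. So it suffices to show that
$\Pr[X=0\text{ and }\mathcal S]\to0$.

\paragraph{An orthogonal expansion.}
Write $X=\sum_{J\subset[m]}X_J$, where
\[
X_J=q^{-n}\sum_x\prod_{c\in J}\bigl(w(z^c(x))-1\bigr).
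\]
Let $\mathcal G$ be the bipartite incidence graph of constraints and
variables, recording the position of each variable in each constraint. Given
$\mathcal G$, each factor has mean $0$ over the permutations of its own
constraint. So the $X_J$ are orthogonal given $\mathcal G$.

Let $T$ be the overlap of two independent uniform assignments.
By~\eqref{eq:pair}, $\ex X_J^2=\ex K(T)^{|J|}$. Choose $\gamma>1$ with
$\theta=\gamma r/r_0<1$. The hypothesis gives
\[
|1+\gamma K(T)|\le(1+K(|T|))^\gamma\le\e^{\gamma I(|T|)/r_0}
\le\e^{\gamma I(T)/r_0}.
\]
Therefore, by~\eqref{eq:chernoff},
\begin{equation}\label{eq:B}
\sum_J\gamma^{|J|}\,\ex X_J^2=\ex(1+\gamma K(T))^m\le\ex\,\e^{\theta nI(T)}
\le\frac{1+\theta}{1-\theta}=:B .
\end{equation}

\paragraph{Short cycles.}
Fix an integer $L$. Let $\mathcal E$ be the event that $\mathcal S$ holds and
that $\mathcal G$ has no connected subgraph with at most $2L$ constraints and
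more edges than vertices. The expected number of such subgraphs is $O(1/n)$,
so $\Pr[\mathcal S\setminus\mathcal E]\to0$. Identify a cycle of $\mathcal G$
with its set of constraints, and let $\mathcal C$ be the set of cycles with at
most $L$ constraints. On $\mathcal E$, the constraints of different cycles in
$\mathcal C$ share no variables.

Suppose that $\mathcal E$ holds, $|J|\le L$ and $X_J\ne0$. The function $w-1$
has no terms of degree $0$ or $1$. So every constraint in $J$ has at least two
variables that also occur in other constraints of $J$; otherwise averaging
over its remaining variables would give $0$. The graph on $J$ and these shared
variables has minimum degree at least two. On $\mathcal E$ it must be a
disjoint union of cycles. Moreover, if $J$ is any union of members of
$\mathcal C$, then $X_J$ is the product of their terms $X_O$. Put
\[
Y=\prod_{O\in\mathcal C}(1+X_O).
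\]
On $\mathcal E$, the difference $X-Y$ is thus a sum of terms $X_J$ with
$|J|>L$, over a family determined by $\mathcal G$. Orthogonality
and~\eqref{eq:B} give
\begin{equation}\label{eq:XY}
\ex\bigl[(X-Y)^2\,\one_{\mathcal E}\bigr]\le B\gamma^{-L}.
\end{equation}

\paragraph{The product is not small.}
On $\mathcal E$, a cycle $O\in\mathcal C$ has at least two constraints.
Averaging over the variables off the cycle expresses $X_O$ as the trace of a
product of $|O|$ matrices. Each is a function $w_{\{i,j\}}/q$ with its rows
and columns permuted, so it has Frobenius norm $\|w_{\{i,j\}}\|\le\sqrt V$.
Hence $|X_O|\le V<1$. It follows that $Y>0$ and
\[
\ln Y\ge\sum_{O\in\mathcal C}X_O-\frac1{1-V}\sum_{O\in\mathcal C}X_O^2 .
\]
By orthogonality and~\eqref{eq:B},
\[
\ex\Bigl[\one_{\mathcal E}\Bigl(\sum_OX_O\Bigr)^2\Bigr]
=\ex\Bigl[\one_{\mathcal E}\sum_OX_O^2\Bigr]\le B .
\]
Markov's inequality now gives $\Pr[Y<\e^{-y}\text{ and }\mathcal E]\le B'/y$
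for all $y>0$, where $B'=\sqrt B+B/(1-V)$. Together with~\eqref{eq:XY}, this
yields
\[
\limsup_{n\to\infty}\Pr[X=0\text{ and }\mathcal S]\le B'/y+\e^{2y}B\gamma^{-L}.
\]
Let $L\to\infty$, and then $y\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}

For a function $g$ on $[q]^k$ with values in a real Hilbert space, put
$\mathcal Tg=\sum_S2^{-|S|}g_S$ and $L_Sg=\sum_{S'\supset S}g_{S'}$. We first
show that
\begin{equation}\label{eq:hyp}
\ex|\mathcal Tg|^4\le\sum_S\ex_{z_S}\bigl(\ex_{z_{S^c}}|L_Sg|^2\bigr)^2 .
\end{equation}
For $k=1$, write $g=a+h$ with $a$ constant and $\ex h=0$. Expanding, and using
$\langle a,h\rangle|h|^2\le|a|^2|h|^2+|h|^4/4$, gives
\[
\ex|a+h/2|^4\le|a|^4+2|a|^2\,\ex|h|^2+\tfrac3{16}\ex|h|^4
\le(\ex|g|^2)^2+\ex|h|^4 .
\]
For larger $k$, apply this in the last coordinate, and then apply induction to
the two resulting terms. In the first, regard $g$ as a function of
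$z_1,\dots,z_{k-1}$ whose values are functions of $z_k$, with the $L^2$ norm.
In the second, fix $z_k$ and use $L_{\{k\}}g$. These produce the sets $S$ with
$k\notin S$ and with $k\in S$ respectively, which proves~\eqref{eq:hyp}.

Put $\beta=q^{d-1}\eps$. We may assume $\beta\le1$. Let $y=2\beta^{-1/4}$, and
let $f^\circ$ be the indicator of the set of $z\in A$ with
$p_{i,z_i}\le y\eps$ for all $i$. By~\eqref{eq:trim},
\begin{equation}\label{eq:fcirc}
\|f-f^\circ\|^2\le2p\beta^{1/4}.
\end{equation}
After fixing one coordinate, $f^\circ$ has mean at most $y\eps$. So after
fixing any set of at most $d$ coordinates, it has mean at most $y\beta$.

Let $h=\sum_{|S|\le d}f^\circ_S$ and $g=\sum_{|S|\le d}2^{|S|}f^\circ_S$, so
that $h=\mathcal Tg$. Fix $S$ with $|S|\le d$, and fix $z_S$. The function
$L_Sf^\circ(z_S,\cdot)$ is a signed sum of $2^{|S|}$ averages of restrictions
of $f^\circ$ on $S$, so its squared norm is at most $4^dy\beta$. The functions
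$f^\circ_{S'}(z_S,\cdot)$, for $S'\supset S$, are orthogonal. Hence
\[
\ex_{z_{S^c}}|L_Sg|^2\le16^dy\beta .
\]
Also $\sum_S\|L_Sg\|^2=\sum_{|S|\le d}8^{|S|}\|f^\circ_S\|^2\le8^d\|h\|^2$.
Thus~\eqref{eq:hyp} gives $\ex h^4\le128^dy\beta\,\|h\|^2$. By H\"older's
inequality, $\|h\|^2=\langle h,f^\circ\rangle\le p^{3/4}(\ex h^4)^{1/4}$.
Combining the two,
\[
\|h\|^2\le p\,(128^dy\beta)^{1/3}\le C^dp\,\beta^{1/4}.
\]
With~\eqref{eq:fcirc}, this proves the bound on $W_{\le d}(f)$. Finally,
\eqref{eq:V} and~\eqref{eq:w} give
\[
\Pr[D\le d]\le\frac{2W_{\le d}(u)}p
\le\frac{4W_{\le d}(f)+4\|vf\|^2}p\le C^d\beta^{1/4},
\]
since $\|vf\|^2\le16p\eps$ and $\eps\le\beta\le\beta^{1/4}$. \qed

\end{document}
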